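# Finite Formulas for the Kullback-Leibler Lower Prevision: Only Binomial Gambles Reduce to Events

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neighbourhood model induced by the Kullback-Leibler divergence on a finite space, the lower probability of an event solves an implicit equation. Montes left open whether the lower prevision of a gamble has an explicit formula. We fix the centre and a non-constant gamble, and regard the lower prevision as a function of the radius, on any interval where it exceeds the minimum of the gamble. We prove that it is not given by any finite formula built from algebraic operations, solutions of first-order algebraic differential equations and solutions of linear differential equations. We then allow the formula to solve finitely many other Kullback-Leibler problems on finite spaces, with real data computed adaptively. We prove that one of them must be the original problem, up to an affine change of the gamble and a rational convolution power. Consequently, the equation for events suffices exactly for the affine images of binomial gambles, and for almost every centre no gamble can be reduced to gambles with fewer values.

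**Keywords:** Kullback-Leibler divergence, distortion model, lower prevision, closed form, differential algebra

## 1. Introduction

A standard way of making an inference robust is to replace a probability measure by a ball around it and to report the least expectation over that ball. How convenient the resulting neighbourhood model is depends largely on how this lower prevision can be written down. Simple descriptions are available for the linear vacuous, pari-mutuel and total variation models [13, 14, 17]. See [5] for recent work on total variation and chi-squared balls.

Montes [12] studied the balls of the Euclidean distance and of the Kullback-Leibler (KL) divergence. For the former he found a formula valid for all gambles [12, Thm. 2]. For the latter he reduced the lower probability of an event to one implicit equation [12, Thm. 7], and described an explicit formula for gambles as a challenging problem [12, Sec. 4.1]. He also showed that the KL lower prevision is not 2-monotone, so the Choquet integral does not recover it from events. This rules out one formula. It leaves room for others, which might solve the equation for events several times, at other centres and radii.

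On the positive side, the minimiser is an exponential tilt of the centre [4], and the lower prevision is, up to signs, the entropic value-at-risk [1]. Mishura et al. [11] expressed this quantity through the Lambert function for several distributions with infinite support, such as the Poisson, gamma and Laplace distributions. On the negative side, there are classical methods for showing that an equation cannot be solved by elementary functions or quadratures [9, 10, 15]. We know of no earlier result that decides when one KL problem can be solved *by means of others*.

The goal of this paper is to decide this, and so to determine how far the result for events can be extended. For the notion of finite formula in Definition 3, we prove that:

(i) no non-constant gamble has an explicit lower prevision (Theorem 8);

(ii) a formula that uses other KL problems always contains the original one, up to an affine change and a convolution power (Theorem 10);

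(iii) a gamble with law $\mu$ can be reduced to problems with at most $m$ outcomes if and only if $\mu^{*k}=\nu^{*l}$ for some positive integers $k,l$ and some law $\nu$ with at most $m$ atoms (Theorem 11). For $m=2$, this means that $\mu$ is an affine image of a binomial law.

Our main tool is the method of differential forms of Ax [2] and Rosenlicht [16]; see [8] for recent work on functions defined by exponential equations. All-or-nothing statements like our Proposition 5 are known for other differential equations, for instance [3]. Freitag [6] uses one to exclude chains of first-order equations, and we follow that argument in Theorem 8.

After some preliminaries in Section 2, we treat explicit formulas in Section 3 and formulas involving other KL problems in Section 4. Section 5 compares gambles with events, and Section 6 contains some final comments.

## 2. Preliminaries

Throughout, $\mathcal X$ is a finite possibility space and $\mathbb P^*(\mathcal X)$ is the set of strictly positive probability measures on it. A gamble is a function $f:\mathcal X\to\mathbb R$. For a finitely supported law $\mu$ on $\mathbb R$, we write $M_\mu$ for its moment generating function and $\mu^{*k}$ for its $k$-th convolution power.

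### 2.1. The Kullback-Leibler Model

Given $P_0\in\mathbb P^*(\mathcal X)$ and $\delta>0$, the KL lower prevision is
$$\underline P^{\delta}_{KL}(f)=\min\{P(f)\mid D_{KL}(P,P_0)\le\delta\},\qquad D_{KL}(q,p)=\sum_i q_i\log\frac{q_i}{p_i}.$$

A *KL problem of size $m$* is a triple $(p,a,\varepsilon)$, where $p\in\mathbb R^m$ is a strictly positive probability vector, $a\in\mathbb R^m$ and
$$0<\varepsilon<-\log\sum_{i:\,a_i=\min a}p_i. \tag{1}$$
Its *value* is the minimum of $\sum_iq_ia_i$ subject to $D_{KL}(q,p)\le\varepsilon$. For the remaining non-negative radii the minimum is just $\sum_ip_ia_i$ or $\min a$. The next lemma is well known [1, 4].

**Lemma 1** *For every KL problem there are unique $\theta<0$ and $\psi\in\mathbb R$ such that*
$$z_i=\theta a_i-\psi,\quad q_i=p_ie^{z_i},\quad v=\sum_iq_ia_i\qquad\text{satisfy}\qquad \sum_iq_i=1,\quad \psi=\theta v-\varepsilon. \tag{2}$$
*The minimiser is $q$ and the value is $v$. All these quantities depend analytically on the data.*

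**Proof** The condition $\sum_i q_i=1$ means $\psi=\psi(\theta)=\log\sum_ip_ie^{\theta a_i}$, and then $v=\psi'(\theta)$. On $(-\infty,0)$ the function $\theta\psi'-\psi$ has derivative $\theta\psi''<0$, and its range is the interval in (1). This gives existence, uniqueness and analyticity, and $D_{KL}(q,p)=\varepsilon$. For any feasible $\tilde q$,
$$0\le D_{KL}(\tilde q,q)\le\varepsilon-\theta\sum_i\tilde q_ia_i+\psi=\theta\Big(v-\sum_i\tilde q_ia_i\Big).\qquad\blacksquare$$

Let $f$ be a non-constant gamble whose law $\mu$ under $P_0$ has atoms $a_1<\dots<a_s$ with masses $p_1,\dots,p_s$. By Lemma 1, for $0<\delta<\delta_f:=-\log p_1$ the number
$$v_f(\delta)=\underline P^\delta_{KL}(f)$$
is the value of $(p,a,\delta)$, which we call the *target problem*. This range of radii contains the one considered in [12].

For an event of probability $p\in(0,1)$, the value is the solution $g=g(p,\delta)\in(0,p)$ of
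$$g\log\frac gp+(1-g)\log\frac{1-g}{1-p}=\delta. \tag{3}$$
This is Equation (14) of [12], with $g=\alpha p$.

The *rank* $r(a)$ is the dimension of the $\mathbb Q$-span of the differences $a_i-a_1$. We use the same definition when the $a_i$ are functions. For the target problem we write $r(f)$, so that $1\le r(f)\le s-1$.

### 2.2. Formulas

Let $I$ be an open interval, let $\mathcal F(I)$ be the field of quotients of complex-valued analytic functions of $\delta\in I$, and let $D=\mathrm d/\mathrm d\delta$. A *differential subfield* is a subfield of $\mathcal F(I)$ that contains $\mathbb C(\delta)$ and is closed under $D$. We write $K\langle u\rangle=K(u,Du,D^2u,\dots)$, and $\operatorname{td}$ for the transcendence degree.

A *call over $K$* is a triple $(p,a,\varepsilon)$ whose entries are real analytic functions on $I$ that belong to $K$ and form a KL problem at every $\delta\in I$. The quantities in (2) are then analytic on $I$, and so is
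$$V=\sum_iq_i(a_i-v)^2>0.$$
If $I\subseteq(0,\delta_f)$, the target problem is a call over every differential subfield.

**Lemma 2** *For a call over a differential subfield $K$, the field $L=K(q,\theta)$ is closed under $D$. For the target problem, $Dv=1/\theta$ and $Dz_i=(a_i-v)D\theta$.*

**Proof** Put $h_i=Dp_i/p_i+\theta Da_i\in L$ and $\bar h=\sum_iq_ih_i$. Differentiating $\sum_iq_i=1$ gives $D\psi=\bar h+vD\theta$. Hence
$$\frac{Dq_i}{q_i}=h_i-\bar h+(a_i-v)D\theta,\qquad \theta Dv=\bar h+D\varepsilon.$$
The second identity gives $Dv\in L$, and the first gives $Dv-VD\theta\in L$. So $D\theta\in L$, and then $Dq_i\in L$. For the target problem, $h_i=0$ and $D\varepsilon=1$. $\blacksquare$

**Definition 3** *A* formula of order $\rho$ *for a function in $\mathcal F(I)$ is a finite chain of differential subfields that starts at $\mathbb C(\delta)$ and ends at a field containing the function. Each step $K\subseteq K'$ must be of one of the following kinds:*

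- **F.1** *$K'=K\langle u\rangle$, where $S(u,Du,\dots,D^\rho u)=0$ for a non-zero polynomial $S$ over $K$.*
- **F.2** *$K'=K\langle u\rangle$, where $u$ solves a monic linear differential equation of any order over $K$, homogeneous or not.*
- **F.3** *$K'=K(q,\theta)$ for a call over $K$.*

*The order is $\rho=1$ unless stated otherwise. A function is* explicit *if it has a formula without calls.*

A call returns the value, the minimiser and the multiplier. Its centre, gamble and radius may depend on everything computed before. A formula for $v_f$ may be tailored to $P_0$ and $f$, may use arbitrary constants, and need only hold on a small interval. Calls with analytic data that violate (1) would add nothing, because after shrinking $I$ their value already lies in $K$.

**Example 1** Step F.1 covers roots of polynomials, exponentials, logarithms, primitives, the Lambert function and elliptic functions. Step F.2 covers the Bessel and hypergeometric functions. All of them may be evaluated at previously computed arguments. The Euclidean lower prevision of [12, Thm. 2] is affine in $\delta$, hence explicit.

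The class is wide enough to contain the model with the reversed constraint $D_{KL}(P_0,P)\le\delta$. There the Lagrange conditions give $q_i\propto p_i/(a_i-u)$, with $u<a_1$ and
$$\delta=\sum_ip_i\log(a_i-u)+\log\sum_i\frac{p_i}{a_i-u}.$$
Differentiating gives a first-order algebraic differential equation for $u$, and the value is rational in $u$. ♦

### 2.3. Differential Forms

We recall some facts from [2, 16]. For fields $K\subseteq E$ of characteristic zero, let $d:E\to\Omega_{E/K}$ be the universal derivation that vanishes on $K$. Elements of $E$ are algebraically independent over $K$ if and only if their differentials are linearly independent over $E$. Thus $dx=0$ exactly when $x$ is algebraic over $K$, and $\dim\Omega_{E/K}=\operatorname{td}(E/K)$. Enlarging $E$ preserves linear independence of forms.

If $D$ is a derivation of $E$ with $DK\subseteq K$, there is an additive operator $D^1$ on $\Omega_{E/K}$ such that
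$$D^1(x\,dy)=Dx\,dy+x\,d(Dy).$$
In particular, $D^1(dy/y)=d(Dy/y)$. A form $\omega$ is *horizontal* if $D^1\omega=0$. When a horizontal form is a combination of linearly independent horizontal forms, applying $D^1$ shows that the coefficients are constants. So for differential subfields, the linear relations among horizontal forms are generated by those with coefficients in $\mathbb C$.

The key result is [16, Prop. 4]: if $c_1,\dots,c_k\in K$ are linearly independent over $\mathbb Q$ and $\sum_ic_i\,du_i/u_i+dx=0$, with $x\in E$ and $u_i\in E\setminus\{0\}$, then $x$ and all the $u_i$ are algebraic over $K$. We use it in the following form.

**Lemma 4** *Let $\mathbb C\subseteq K$, $c\in\mathbb C^k$ and $\sum_ic_i\,du_i/u_i+dx=0$. Then $dx=0$, and $c$ is a complex combination of integer vectors $n$ such that $\sum_in_i\,du_i/u_i=0$.*

**Proof** Write $c=\sum_h\gamma_hn^{(h)}$, with integer vectors $n^{(h)}$ and $\mathbb Q$-linearly independent numbers $\gamma_h$. Apply the cited result to the monomials $\prod_iu_i^{n_i^{(h)}}$. $\blacksquare$

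## 3. Explicit Expressions of the Lower Prevision

### 3.1. The Field Generated by a Call

We start by showing that a KL problem cannot be solved in stages. Given a call of size $m$ over $K$, put $L=K(q,\theta)$ and define in $\Omega_{L/K}$
$$\lambda_i=\frac{dq_i}{q_i},\qquad\omega_i=\lambda_i-dz_i=\lambda_i-a_i\,d\theta+d\psi.$$
The $\omega_i$ are horizontal, since $D^1\omega_i=d(Dp_i/p_i)=0$. Consider the spaces of relations
$$N=\Big\{c\in\mathbb C^m\ \Big|\ \sum_ic_i\omega_i=0\Big\},\qquad\Lambda=\Big\{c\in\mathbb C^m\ \Big|\ \sum_ic_i\lambda_i=0\Big\}.$$
Let $\Lambda_0$ be the complex span of the integer vectors $c$ such that $\sum_ic_i=0$ and $\sum_ic_ia_i=0$ identically. Its dimension is $m-1-r(a)$.

**Proposition 5** *The forms $\omega_i$ span $\Omega_{L/K}$, and one of the following holds:*

1. *All the $q_i$ are algebraic over $K$, and so $\operatorname{td}(L/K)\le1$.*
2. *$v$ is transcendental over $K$, $\theta$ is transcendental over $K(q)$, $N=\Lambda=\Lambda_0$, and $\operatorname{td}(L/K)=r(a)+1$.*

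**Proof** By (2), $\sum_iq_i\lambda_i=0$ and $d\psi=\theta\,dv+v\,d\theta$. Therefore
$$\sum_iq_i\omega_i=\theta\,dv,\qquad\sum_iq_i(a_i-v)\omega_i=dv-V\,d\theta. \tag{4}$$
So the span of the $\omega_i$ contains $dv$, $d\theta$, $d\psi$ and the $\lambda_i$, and it is the whole space. By horizontality, $\operatorname{td}(L/K)=m-\dim N$. By Lemma 4, $N\subseteq\Lambda$ and $\Lambda$ is spanned by integer vectors.

Suppose that some $q_i$ is transcendental over $K$, that is, the column $\lambda=(\lambda_i)_i$ is non-zero. Let $k=m-\dim\Lambda$, and let $B$ be an integer $m\times k$ matrix whose columns are a basis of the annihilator of $\Lambda$. Then $\lambda=B\xi$ for a column $\xi$ of $k$ forms.

We claim that $B^Tq\ne0$. Otherwise
$$0=d(B^Tq)=B^T\operatorname{diag}(q)B\,\xi.$$
The matrix $B^T\operatorname{diag}(q)B$ is positive definite at every point of $I$, so it is invertible over $L$. This gives $\xi=0$, a contradiction.

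Thus $0=q^T\lambda=(B^Tq)^T\xi$ is a non-trivial relation among the entries of $\xi$, and $\operatorname{td}(K(q)/K)\le k-1$. Hence
$$m-\dim N=\operatorname{td}(L/K)\le\operatorname{td}(K(q)/K)+1\le m-\dim\Lambda\le m-\dim N.$$
Equality holds throughout. So $N=\Lambda$, and $\theta$ is transcendental over $K(q)$.

If $dv=0$, then (4) shows that $q$ is a relation among the $\omega_i$. It then lies in the $L$-span of $N=\Lambda$, which contradicts $B^Tq\neq0$. So $v$ is transcendental over $K$.

Finally, let $c$ be an integer vector in $\Lambda=N$. Then $\sum_ic_i\,dz_i=0$, so
$$\sum_ic_iz_i=\theta\sum_ic_i(a_i-v)+\varepsilon\sum_ic_i$$
is algebraic over $K$. The transcendence of $\theta$ over $K(q)$ forces $\sum_ic_ia_i=v\sum_ic_i$. Since $v\notin K$, both sums vanish. Thus $\Lambda\subseteq\Lambda_0$. Conversely, an integer vector $c\in\Lambda_0$ satisfies $\prod_iq_i^{c_i}=\prod_ip_i^{c_i}\in K$, so it lies in $\Lambda$. $\blacksquare$

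**Corollary 6** *Consider the target problem on $I\subseteq(0,\delta_f)$. If $v$ is algebraic over a differential subfield, then so are $q$ and $\theta$. Moreover, $v$ is transcendental over $\mathbb C(\delta)$.*

**Proof** The first claim follows from Proposition 5 and $\theta=1/Dv$.

If $v$ were algebraic over $\mathbb C(\delta)$, then $L=\mathbb C(\delta,q,\theta)$ would be too. In $\Omega_{L/\mathbb C}$ we would have $dx=Dx\,d\delta$ for every $x$, and hence $dq_i/q_i-dz_i=0$. By Lemma 4 each $z_i$ would be constant. So would $q$, contradicting $D_{KL}(q,p)=\delta$. $\blacksquare$

### 3.2. Linear Differential Equations

Steps of kind F.2 may have a large transcendence degree, so they need a separate argument. It begins with the usual device of adjoining a generic fundamental matrix.

**Lemma 7** *Let $K\subseteq K'$ be a step of kind F.2, and let $E\supseteq K'$ be a differential subfield that is algebraic over $K'$. If $y,z\in E$, $y\neq0$ and $Dy/y-Dz\in K$, then $Dz$ is algebraic over $K$.*

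**Proof** If the equation has order $k$, the column $\mathbf u=(1,u,\dots,D^{k-1}u)^T$ generates $K'$ over $K$ and satisfies $D\mathbf u=A\mathbf u$ for a matrix $A$ over $K$. Let $Y$ be a square matrix of indeterminates over $E$, and extend $D$ by $DY=AY$. Put $\hat K=K(Y)$ and $\hat E=E(Y)$, and let $C$ be the kernel of $D$ in $\hat E$.

The entries of $Y^{-1}\mathbf u$ lie in $C$. So $\hat E/\hat K$ has a transcendence basis $c_1,\dots,c_h\in C$. Let $\partial_j=\partial/\partial c_j$ be the corresponding derivations of $\hat E$ over $\hat K$. They commute with $D$, because the commutators vanish on $\hat K(c_1,\dots,c_h)$. In particular they preserve $C$. Moreover,
$$\frac{\partial_jy}{y}-\partial_jz\in C, \tag{5}$$
since $D$ sends this element to $\partial_j(Dy/y-Dz)=0$.

The field $C$ is algebraically closed in $\hat E$ and has characteristic zero, so $\hat E\otimes_C\hat E$ is a domain. Let $E^*$ be its field of fractions, and write $x'=x\otimes1$ and $x''=1\otimes x$. Let $K^*$ be the subfield generated by the two copies of $\hat K$.

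The $\partial_j$ extend to $E^*$ by the Leibniz rule, and they vanish on $K^*$. Since $E^*$ is algebraic over $K^*(c_1,\dots,c_h)$, we have $dx=\sum_j\partial_jx\,dc_j$ in $\Omega_{E^*/K^*}$. The two copies of each element in (5) coincide, so
$$\frac{d(y'/y'')}{y'/y''}-d(z'-z'')=0.$$
Lemma 4 gives $d(z'-z'')=0$. Hence $\partial_jz\otimes1=1\otimes\partial_jz$, which means that $\partial_jz\in C$.

Therefore $\partial_jDz=D\partial_jz=0$ for all $j$, and $Dz$ is algebraic over $K(Y)$. As the entries of $Y$ are indeterminates over $E$, it is algebraic over $K$. $\blacksquare$

### 3.3. Non-Existence of an Explicit Formula

By Corollary 6, every formula for $v_f$ has a unique step $K\subseteq K'$ such that $v_f$ is transcendental over $K$ and algebraic over $K'$. We call it the *decisive step*. Proposition 5 and Corollary 6 give
$$\operatorname{td}(K'/K)\ge\operatorname{td}(K(q,\theta)/K)=r(f)+1\ge2. \tag{6}$$

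**Theorem 8** *Let $P_0\in\mathbb P^*(\mathcal X)$, let $f$ be non-constant and let $I\subseteq(0,\delta_f)$ be an open interval. In every formula of order $\rho\le r(f)$ for $v_f$ on $I$, the decisive step is a call. In particular, $v_f$ is not explicit on $I$. The bound on $\rho$ is sharp: $v_f$ satisfies an algebraic differential equation of order $r(f)+1$ over $\mathbb C(\delta)$.*

**Proof** A step of kind F.1 has transcendence degree at most $\rho$, so by (6) it is not decisive.

Suppose that the decisive step is of kind F.2. Apply Lemma 7 with $E=K'(q,\theta)$, $y=q_i$ and $z=z_i$. It shows that $Dz_i=(a_i-v)D\theta$ is algebraic over $K$ for every $i$. Subtracting two of these elements shows that $D\theta$ is algebraic over $K$. Since $D\theta\neq0$, so is $v$, a contradiction.

The last claim holds because $\mathbb C(\delta,q,\theta)$ has transcendence degree $r(f)+1$ over $\mathbb C(\delta)$ and contains all the derivatives of $v_f$. $\blacksquare$

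Taking $f$ to be an indicator shows that the implicit equation in [12, Thm. 7] cannot be solved explicitly for any event of probability in $(0,1)$.

## 4. Expressions through Other Kullback-Leibler Models

We now determine which calls can be decisive.

### 4.1. Level Sets of Exponential Sums

By Hadamard's factorisation theorem, an entire function of exponential type without zeros is a multiple of a single exponential. So the moment generating function of a finitely supported law with at least two atoms has a complex zero. This gives the following rigidity property.

**Lemma 9** *Let*
$$F(x)=\sum_iq_ie^{\langle\alpha_i,x\rangle},\qquad G(x)=\sum_jy_je^{\langle\beta_j,x\rangle}\qquad(x\in\mathbb R^k),$$
*where $q$ and $y$ are finite strictly positive probability vectors, $\alpha_i,\beta_j\in\mathbb R^k$, and the $\alpha_i$ are not all equal. Assume that there are $u,u'\in\mathbb R^k$ with $\langle\alpha_i,u\rangle=1$ and $\langle\beta_j,u'\rangle=1$ for all $i,j$. Assume also that, near the origin, $G(x)=1$ implies $F(x)=1$. Then the numbers $\langle\alpha_i,u'\rangle$ have a common value $\gamma>0$, and $F=G^\gamma$.*

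**Proof** Put $\gamma_i=\langle\alpha_i,u'\rangle$. At the point $x-(\log G(x))u'$ the function $G$ equals 1. Hence
$$\sum_iq_ie^{\langle\alpha_i,x\rangle}G(x)^{-\gamma_i}=1 \tag{7}$$
near the origin, and by analyticity on all of $\mathbb R^k$. With $A(t)=G(tu)$, this gives
$$\sum_iq_iA(t)^{-\gamma_i}=e^{-t}. \tag{8}$$

We claim that $A$ is a single exponential. Suppose first that all $\gamma_i\le0$. Since $\log G$ is convex, every term in (7) is convex. Each term lies between 0 and 1, so it is constant. Taking $x=tu$ gives $t=\gamma_i\log A(t)$, which proves the claim in this case.

Suppose next that some $\gamma_i>0$ and that $A$ is not a single exponential. Then $A$ has a complex zero. Continue $\log A$ and (8) along a path from 0 to that zero, avoiding the other zeros. The terms with the largest $\gamma_i$ dominate and have a positive total coefficient. So the left-hand side of (8) is unbounded while the right-hand side is bounded. This contradiction proves the claim.

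Write $A(t)=e^{\beta t}$. Since the $q_i$ are positive, (8) forces $\beta\gamma_i=1$ for every $i$. So the $\gamma_i$ have a common value $\gamma$, and (7) gives $F=G^\gamma$. Finally, $\gamma>0$ because $\log F$ and $\log G$ are convex and $\log F$ is not affine. $\blacksquare$

### 4.2. The Decisive Call

We can now prove the main result.

**Theorem 10** *Let $P_0\in\mathbb P^*(\mathcal X)$, let $f$ be non-constant and let $I\subseteq(0,\delta_f)$ be an open interval. Every formula of order $\rho\le r(f)$ for $v_f$ on $I$ contains a call $(\pi,b,\varepsilon)$ with the following property. There are a positive rational number $\gamma$ and real analytic functions $c>0$ and $c_0$ on $I$ such that, for all $\delta\in I$ and $t\in\mathbb R$,*
$$\varepsilon=\frac\delta\gamma,\qquad\sum_ip_ie^{t(ca_i+c_0)}=\Big(\sum_j\pi_je^{tb_j}\Big)^{\gamma}. \tag{9}$$
*The value $w$ of this call satisfies $cv_f+c_0=\gamma w$.*

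**Proof** By Theorem 8, the decisive step $K\subseteq K'$ is a call $(\pi,b,\varepsilon)$. We keep the letters $q,\theta,\psi,z,v,\lambda,\omega$ for the target problem. We write $y,\eta,\chi,\zeta,w,\lambda',\omega'$ for the corresponding objects of the call, so that $K'=K(y,\eta)$.

By (6), both problems are in the second case of Proposition 5 over $K$. The field $E=K'(q,\theta)$ is algebraic over $K'$, and we work in $\Omega_{E/K}$.

*Step 1: monomial relations between the minimisers.* After reordering, $\omega'_1,\dots,\omega'_k$ is a basis of $\Omega_{E/K}$, where $k=r(b)+1$. By horizontality, there are vectors $\alpha_i,\beta_j\in\mathbb C^k$ such that
$$\omega_i=\sum_{h\le k}\alpha_{ih}\omega'_h,\qquad\omega'_j=\sum_{h\le k}\beta_{jh}\omega'_h.$$
Lemma 4 separates the logarithmic and exact parts of these identities:
$$\lambda_i=\sum_h\alpha_{ih}\lambda'_h,\qquad\lambda'_j=\sum_h\beta_{jh}\lambda'_h,\qquad dz_i=\sum_h\alpha_{ih}\,d\zeta_h. \tag{10}$$

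Since $N=\Lambda$ for the call, the forms $\lambda'_1,\dots,\lambda'_k$ are linearly independent over $\mathbb C$. So the complex relations among $\lambda_i,\lambda'_1,\dots,\lambda'_k$ form a line, which by Lemma 4 is spanned by an integer vector. Hence $\alpha_i\in\mathbb Q^k$. Likewise, $\beta_j\in\mathbb Q^k$.

Since $N=\Lambda_0$ for the call,
$$\sum_h\beta_{jh}=1,\qquad\sum_h\beta_{jh}b_h=b_j. \tag{11}$$
Since $N=\Lambda_0$ for the target, any real relation $\sum_ix_i\alpha_i=0$ implies $\sum_ix_i=\sum_ix_ia_i=0$. So the $\alpha_i$ are distinct, and there is $u\in\mathbb R^k$ with $\langle\alpha_i,u\rangle=1$ for all $i$.

*Step 2: freezing the radius.* Let $\ell$ be a common denominator of all the $\alpha_{ih}$ and $\beta_{jh}$. Put $\tau=(y_1^{1/\ell},\dots,y_k^{1/\ell})$, taking positive roots. By (10), in multi-index notation,
$$q_i=A_i\tau^{\ell\alpha_i},\qquad y_j=B_j\tau^{\ell\beta_j},$$
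where the $A_i$ and $B_j$ are positive analytic functions that are algebraic over $K$. Let $\tilde K$ be the field they generate over $K$.

As $\eta$ is transcendental over $K(y)$, we have
$$\operatorname{td}(\tilde K(\tau)/\tilde K)=\operatorname{td}(K(y)/K)=k-1.$$
So the elements of $\tilde K[T_1^{\pm1},\dots,T_k^{\pm1}]$ that vanish at $\tau$ form a prime ideal of height one. This ring is factorial, so the ideal has a single generator $H$. Since $\sum_iq_i=\sum_jy_j=1$, there are Laurent polynomials $U_1,U_2$ over $\tilde K$ such that
$$\sum_iA_iT^{\ell\alpha_i}-1=HU_1,\qquad\sum_jB_jT^{\ell\beta_j}-1=HU_2.$$

Take $\delta_0\in I$ outside the discrete set of poles of the coefficients of $H$, $U_1$ and $U_2$. Evaluate all coefficients at $\delta_0$ and substitute $T_h=\tau_h(\delta_0)e^{x_h/\ell}$. We obtain identities between analytic functions of $x\in\mathbb R^k$,
$$F-1=H^0U^0_1,\qquad G-1=H^0U^0_2,$$
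where $H^0(0)=0$ and
$$F(x)=\sum_iq_i(\delta_0)e^{\langle\alpha_i,x\rangle},\qquad G(x)=\sum_jy_j(\delta_0)e^{\langle\beta_j,x\rangle}.$$

By (11), the derivative of $G$ at the origin in the direction $u'=(1,\dots,1)$ equals 1. Hence $U_2^0(0)\ne0$. So, near the origin, $G=1$ implies $H^0=0$, and this implies $F=1$. Lemma 9 now gives $F=G^\gamma$, where
$$\gamma=\sum_h\alpha_{ih}\quad\text{for every } i.$$
This is a positive rational number that does not depend on $\delta_0$.

*Step 3: matching the gambles.* Put $\tilde a_i=\sum_h\alpha_{ih}b_h\in K$. The last identity in (10) reads
$$a_i\,d\theta-d\psi=\tilde a_i\,d\eta-\gamma\,d\chi.$$
Subtracting the case $i=1$ gives $(a_i-a_1)\,d\theta=(\tilde a_i-\tilde a_1)\,d\eta$. Since $d\eta\ne0$, the ratio $c=(\tilde a_i-\tilde a_1)/(a_i-a_1)$ is the same for all $i\ge2$. Put $c_0=\tilde a_1-ca_1$. Then $c$ and $c_0$ are real analytic functions in $K$, and
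$$\tilde a_i=ca_i+c_0,\qquad d(\theta-c\eta)=0,\qquad d(\psi-\gamma\chi+c_0\eta)=0. \tag{12}$$

Evaluate $F=G^\gamma$ at $x=t\,(b_1(\delta_0),\dots,b_k(\delta_0))$ and use (11). This gives
$$\sum_iq_ie^{t(ca_i+c_0)}=\Big(\sum_jy_je^{tb_j}\Big)^\gamma \tag{13}$$
at $\delta_0$, and by continuity on all of $I$. Differentiating at $t=0$ yields $cv+c_0=\gamma w$.

*Step 4: matching the centres and radii.* From $\psi=\theta v-\delta$, $\chi=\eta w-\varepsilon$ and $\gamma w=cv+c_0$ we get
$$\psi-\gamma\chi+c_0\eta=(\theta-c\eta)v-\delta+\gamma\varepsilon. \tag{14}$$
Applying $d$ and using (12) gives $(\theta-c\eta)\,dv=0$. Since $v$ is transcendental over $K$, it follows that $\theta=c\eta$. Both multipliers are negative, so $c>0$.

Now replace $t$ by $t-\eta$ in (13):
$$e^{-\psi-c_0\eta}\sum_ip_ie^{t(ca_i+c_0)}=e^{-\gamma\chi}\Big(\sum_j\pi_je^{tb_j}\Big)^\gamma.$$
At $t=0$ this gives $\psi+c_0\eta=\gamma\chi$. The second identity in (9) follows, and (14) gives $\delta=\gamma\varepsilon$. $\blacksquare$

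The next example shows that the calls must be on finite spaces for this conclusion to hold.

**Example 2** Fix $p\in(0,1)$ and a small $\delta>0$. On $\{0,1,2,\dots\}$, take the identity gamble, the geometric centre with ratio $\sigma=pe^\delta<1$, and the radius $\varepsilon=\log\big((1-p)e^\delta/(1-\sigma)\big)$.

The negative tilts of this centre are the geometric laws with ratio $g<\sigma$. Their divergence from the centre is
$$\log\frac{1-g}{1-\sigma}+\frac g{1-g}\log\frac g\sigma.$$
Setting it equal to $\varepsilon$ gives exactly (3). As in Lemma 1, the least mean over the ball is $g/(1-g)$ with $g=g(p,\delta)$. So an event can be computed from a geometric law, although the two laws are not related as in (9). ♦

## 5. Comparison of Gambles and Events

### 5.1. Number of Outcomes Needed

For $P_0\in\mathbb P^*(\mathcal X)$ and a non-constant gamble $f$, let $\kappa(f)$ be the least $m$ such that $v_f$ has a formula, on some open subinterval of $(0,\delta_f)$, whose calls all have size at most $m$. By Theorem 8,
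$$2\le\kappa(f)\le|f(\mathcal X)|.$$
A call of size 2 amounts to solving (3), up to elementary operations. So $\kappa(f)=2$ means that $f$ can be reduced to events.

**Theorem 11** *Let $\mu$ be the law of a non-constant gamble $f$ under $P_0\in\mathbb P^*(\mathcal X)$. Then $\kappa(f)\le m$ if and only if $\mu^{*k}=\nu^{*l}$ for some positive integers $k,l$ and some law $\nu$ with at most $m$ atoms. In that case one call suffices: if $\tilde f$ is a gamble with law $\nu$, then*
$$v_f(\delta)=\frac lk\,v_{\tilde f}\Big(\frac{k\delta}{l}\Big)\qquad\text{for all }\delta\in(0,\delta_f). \tag{15}$$

**Proof** Suppose that $\kappa(f)\le m$. Apply Theorem 10, write $\gamma=l/k$ and fix any $\delta\in I$. Let $\nu$ be the law of $(b-c_0/\gamma)/c$ under $\pi$. Then (9) says that $M_\mu=M_\nu^{\gamma}$, that is, $\mu^{*k}=\nu^{*l}$.

Conversely, suppose that $\log M_\mu=\frac lk\log M_\nu$. At a given $\theta<0$, both the radius $\theta\psi'-\psi$ and the value $\psi'$ for $\mu$ are $l/k$ times those for $\nu$. This gives (15). $\blacksquare$

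**Corollary 12** *A gamble with $s\ge2$ values satisfies $\kappa(f)=2$ if and only if its values are equally spaced and their probabilities, in increasing order of the values, are those of a $\operatorname{Binomial}(s-1,p)$ law. In that case,*
$$\underline P^\delta_{KL}(f)=\min f+(\max f-\min f)\;g\Big(p,\frac{\delta}{s-1}\Big)\qquad(0<\delta<\delta_f).$$

**Proof** If $\nu$ has two atoms, then $M_\nu$ has a simple complex zero. The identity $M_\mu^k=M_\nu^l$ between entire functions therefore forces $k\mid l$. So $\mu=\nu^{*(l/k)}$, which is a law of the stated form. The converse and the formula follow from Theorem 11. $\blacksquare$

For most centres, not even one outcome can be saved.

**Proposition 13** *Let $P_0\in\mathbb P^*(\mathcal X)$ and let $f$ be non-constant. Then $\kappa(f)=|f(\mathcal X)|$ in each of the following cases:*

1. *No non-zero homogeneous polynomial with rational coefficients vanishes at $P_0$. This holds for Lebesgue almost every $P_0$.*
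2. *The masses of $P_0$ are rational and have a square-free common denominator.*
3. *$P_0$ is uniform and $f$ is injective.*

**Proof** Let $\mu^{*k}=\nu^{*l}$, and let $\pi_1,\dots,\pi_m$ be the masses of $\nu$ in increasing order of its atoms. It suffices to prove that $l\mid k$, because then $\nu=\mu^{*(k/l)}$ has at least $s$ atoms.

Translate both laws so that their least atom is 0, and put $x_i=p_i/p_1$. Then
$$\frac{M_\nu(t)}{\pi_1}=\Big(1+\sum_{i\ge2}x_ie^{ta_i}\Big)^{k/l}.$$
Expand the right-hand side by the binomial series as $t\to-\infty$. Only finitely many terms have exponent below any given bound. Comparing coefficients shows that each $\pi_j/\pi_1$ is a polynomial in $x_2,\dots,x_s$ with rational coefficients.

In the first case, $x_2,\dots,x_s$ are algebraically independent over $\mathbb Q$, because the $p_i$ are sums of disjoint sets of masses of $P_0$. The largest atoms give $(\pi_m/\pi_1)^l=x_s^k$. Comparing degrees in $x_s$ yields $l\mid k$.

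In the other two cases, $\mu$ has rational masses, and hence so does $\nu$. Let $n_\mu$ and $n_\nu$ be their least common denominators. Each of the exponential sums $n_\mu M_\mu$ and $n_\nu M_\nu$ has integer coefficients with greatest common divisor 1. By Gauss's lemma, so do their powers. Therefore
$$n_\mu^k=n_\nu^l,\qquad(n_\mu M_\mu)^k=(n_\nu M_\nu)^l.$$

In the second case, $n_\mu>1$ is square-free, so $l\mid k$. In the third case, all the coefficients of $n_\mu M_\mu$ equal 1. Comparing the two lowest terms gives $n_\nu\pi_1=1$ and $k=l\,n_\nu\pi_2$, so again $l\mid k$. $\blacksquare$

**Example 3** By Corollary 12, a gamble with three values reduces to events exactly when $a_1+a_3=2a_2$ and $p_2^2=4p_1p_3$. For $P_0=(0.25,0.5,0.25)$ and $f=(0,1,2)$ we obtain
$$\underline P^\delta_{KL}(f)=2g(1/2,\delta/2)\qquad(0<\delta<\log 4).$$
The centre $P_0=(0.5,0.3,0.2)$ of [12, Ex. 3] has the square-free denominator 10. For that centre, no gamble with three values reduces to events. ♦

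One might expect that only sums of independent and identically distributed terms can be simplified, so that $k=1$ would suffice in Theorem 11. This is false. The reason is the known fact that a polynomial with a negative coefficient can have powers with positive coefficients; see [7].

**Example 4** Let $R(x)=3+3x-x^2+3x^3+3x^4$. The coefficients of $R^2$ and $R^3$ are
$$(9,18,3,12,37,12,3,18,9),$$
$$(27,81,54,54,225,198,53,198,225,54,54,81,27).$$
Let $\nu$ and $\mu$ have the probability generating functions $(R/11)^2$ and $(R/11)^3$. Then $\mu^{*2}=\nu^{*3}$, so a gamble with 13 values reduces to one with 9 values.

However, $\mu$ is not a $j$-th convolution power of a probability law for any $j\ge2$. The roots of $R$ are simple, so $j$ would have to be 3, and $R/11$ has a negative coefficient. ♦

### 5.2. Relations between Lower Previsions

In the Euclidean model, the lower and upper previsions of $f$ add up to $2P_0(f)$ [12, Thm. 2]. In the KL model, relations between lower previsions occur only for a trivial reason.

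**Corollary 14** *Let $f_1,\dots,f_N$ be non-constant gambles on finite spaces with strictly positive centres, and let $I\subseteq(0,\min_j\delta_{f_j})$ be an open interval. The functions $v_{f_1},\dots,v_{f_N}$ satisfy a non-trivial polynomial relation with explicit coefficients on $I$ if and only if, for some $i\ne j$, the law of $f_j$ is that of $cf_i+c_0$ for some constants $c>0$ and $c_0$.*

**Proof** If the condition holds, then $v_{f_j}=cv_{f_i}+c_0$.

Conversely, concatenate formulas for the coefficients of a relation, and let $K$ be the last field. Some $v_{f_i}$ is algebraic over the field generated by $K$ and the other $v_{f_j}$. So it has a formula whose only calls are the target problems of the $f_j$ with $j\ne i$. These calls have radius $\delta$, so $\gamma=1$ in Theorem 10. Evaluating (9) at any point of $I$ gives the claim. $\blacksquare$

In particular, the lower probabilities of events with different probabilities in $(0,1)$ are algebraically independent functions of the radius. The same holds for the lower and upper previsions of a gamble, unless its law is symmetric about its mean.

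## 6. Conclusions

For the formulas of Definition 3, we have determined how far the description of the KL model in [12] can be improved. The implicit equation for events cannot be replaced by an explicit expression. Accepting it as a new special function adds exactly the affine images of binomial gambles. More generally, the only way to simplify a KL problem by means of others on finite spaces is the convolution identity (15), together with affine changes of the gamble. For almost every centre, this never reduces the number of values.

These results concern exact finite formulas that hold on an interval of radii. They do not cover infinite series, definite integrals over an auxiliary variable, calls with non-real data, or functions such as the gamma function. Nor do they limit numerical computation, since by Lemma 1 the lower prevision is found by solving one monotone scalar equation. It would be interesting to know how accurately a fixed number of solutions of (3) can approximate the lower prevision of a gamble that is not binomial.

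## References

[1] A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 155:1105–1123, 2012.

[2] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

[3] M. Brestovski. Algebraic independence of solutions of differential equations of the second order. *Pacific Journal of Mathematics*, 140(1):1–19, 1989.

[4] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *The Annals of Probability*, 3(1):146–158, 1975.

[5] J. De Bock. Computing lower expectations with respect to total variation distance and chi-squared divergence balls. *arXiv:2605.30091*, 2026.

[6] J. Freitag. Not Pfaffian. *arXiv:2109.09230*, 2021.

[7] D. Handelman. Deciding eventual positivity of polynomials. *Ergodic Theory and Dynamical Systems*, 6:57–79, 1986.

[8] R. Jaoui and J. Kirby. Integration in finite terms and exponentially algebraic functions. *arXiv:2510.26248*, 2025.

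[9] A. Kanel-Belov, A. Malistov, and R. Zaytsev. Solvability of equations in elementary functions. *arXiv:1911.10409*, 2019.

[10] A. Khovanskii. *Topological Galois Theory*. Springer, 2014.

[11] Y. Mishura, K. Ralchenko, P. Zelenko, and V. Zubchenko. Properties of the entropic risk measure EVaR in relation to selected distributions. *arXiv:2403.01468*, 2024.

[12] I. Montes. Neighbourhood models induced by the Euclidean distance and the Kullback-Leibler divergence. *Proceedings of Machine Learning Research*, 215:367–378, 2023.

[13] I. Montes, E. Miranda, and S. Destercke. Unifying neighbourhood and distortion models: Part I. New results on old models. *International Journal of General Systems*, 49(6):602–635, 2020.

[14] I. Montes, E. Miranda, and S. Destercke. Unifying neighbourhood and distortion models: Part II. New models and synthesis. *International Journal of General Systems*, 49(6):636–674, 2020.

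[15] M. Rosenlicht. On the explicit solvability of certain transcendental equations. *Publications Mathématiques de l'IHÉS*, 36:15–22, 1969.

[16] M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, 65(2):485–492, 1976.

[17] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.
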